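# Joint Functional Gaussian Graphical Models with Subpopulations of Fixed Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A joint functional graphical model describes subpopulations of random curves that share a conditional independence graph, while each has its own Karhunen–Loève expansion. This paper asks whether a large number of subpopulations can make up for a small number $n$ of subjects in each. For infinite-dimensional curves the answer is negative for every $n$. We construct a single distribution of the data that is generated, for every connected graph $G$, by Gaussian subpopulations all of which have graph exactly $G$, with strong edges and polynomially decaying eigenvalues. The partition into connected components is thus the only identifiable feature of the graph. For curves with at most $M$ principal components we find the exact threshold. With $n=M+2$, a graph of bounded degree on $p$ nodes can be recovered from $O(\log p)$ subpopulations, uniformly over all eigenvalues and eigenfunctions. With $n\le M+1$, no number of subpopulations gives such a guarantee.

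## 1 Introduction

Brain imaging studies record a vector of curves for each subject, and the subjects often fall into groups defined by diagnosis, age or recording site. Joint estimation uses the network that the groups share without assuming that they have the same distribution. Finer groups are more homogeneous, but each contains fewer subjects. Our goal is to determine how small the groups can be made before the shared network is lost.

Let $g=(g_1,\dots,g_p)$ be a vector of random functions, indexed by $\mathcal V=\{1,\dots,p\}$. Its graph joins $j$ and $l$ unless $g_j$ and $g_l$ are conditionally independent given the other components. We observe $n$ subjects from each of $K$ subpopulations, with $n$ fixed and $K$ as large as we please.

For a single population, Qiao, Guo and James (2019) estimated the graph from finitely many Karhunen–Loève coefficients. Zapata, Oh and Petersen (2022) treated infinite-dimensional curves under partial separability, and Waghmare, Masak and Panaretos (2023) did so through the inverse of the correlation operator. Lundborg, Shah and Peters (2022) proved that a test of conditional independence given an infinite-dimensional Gaussian curve cannot have power above its size. Theirs is the negative result closest to ours. It concerns uniformity: the offending null distributions change with the sample size, and the graph of a single population remains identifiable.

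Joint estimation was developed for random vectors by Guo et al. (2011) and Danaher, Wang and Witten (2014); see Bhowal et al. (2026) for recent work. Moysidis and Li (2021) introduced the functional version, with a separate Karhunen–Loève expansion of dimension $M$ in each subpopulation, and proved consistency for fixed $K$ and growing $n$. There are encouraging results for growing $K$ in the multivariate case. Zhang, Zheng and Honorio (2021) need only $nK\gtrsim\log p$ when the precision matrices are suitable perturbations of a common one. Guo et al. (2023) identify causal graphs from small groups when the mechanisms vary independently.

Data from many small groups follow a mixture model. Vandermeulen and Scott (2019) found the group size that identifies a finite mixture. Le et al. (2026) showed that linear relations among the kernels allow a mixing measure to be perturbed without changing the mixture. Such perturbations do not settle our question, since the graph might be identifiable even when the mixing measure is not.

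We show that in infinite dimensions all connected graphs can produce exactly the same distribution of the data, whatever the value of $n$. This rules out even pointwise consistency as $K\to\infty$. In dimension $M$, we show that uniform recovery is possible if and only if $n\ge M+2$. The estimator attaining this threshold lets the dimension vary between subpopulations, an extension proposed by Moysidis and Li (2021).

Section 2 sets out the model and the identifiability results. Section 3 constructs the estimator, Section 4 gives the threshold, and Section 5 discusses open questions. The proofs are in the appendices.

## 2 Methodology

We first describe one subpopulation and then the joint model.

### 2.1 Functional Graphical Models

Let $g$ be a centered Gaussian element of $L^2[0,1]^p$, with Karhunen–Loève expansions
$$g_j=\sum_{m=1}^{M_j}\lambda_{jm}^{1/2}z_{jm}\phi_{jm},\qquad \lambda_{j1}\ge\lambda_{j2}\ge\dots>0,\qquad 1\le M_j\le\infty .$$
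The standardized scores $z_j=(z_{jm})_m$ form an orthonormal basis of the closed linear span $\mathcal L_j$ of the variables $\langle g_j,f\rangle$. The correlation operator $R$ has blocks $R_{jl}=\mathrm{Cov}(z_j,z_l)$.

**Assumption 1.** The operator $R-I$ is Hilbert–Schmidt, and $R\succeq cI$ for some $c>0$.

This is the regularity assumption of Waghmare, Masak and Panaretos (2023). In finite dimensions it says that the covariance matrix of the scores is invertible.

Put $\Psi=R^{-1}$. For a set of nodes $U$, the conditional covariance of $z_U$ given the other nodes is a Schur complement of $R$ and equals $(\Psi_{UU})^{-1}$. Hence $(j,l)$ is an edge if and only if $\Psi_{jl}\ne0$. We measure its strength by the largest partial canonical correlation,
$$\rho_{jl}=\|\Psi_{jj}^{-1/2}\Psi_{jl}\Psi_{ll}^{-1/2}\|\in[0,1],$$
where $\|\cdot\|$ is the operator norm. The strengths and the spectrum of $R$ do not depend on the orthonormal bases chosen in the spaces $\mathcal L_j$.

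### 2.2 Joint Functional Graphical Models

A *subpopulation* is a centered Gaussian law satisfying Assumption 1. A *population* $\pi$ is a probability distribution over subpopulations. We draw $K$ subpopulations independently from $\pi$ and observe the curves of $n$ independent subjects from each, with known group labels. The data have law $Q_n(\pi)^{\otimes K}$, where
$$Q_n(\pi)=\int P^{\otimes n}\,\pi(dP).$$
The *joint graph* has edge set
$$\mathcal E(\pi)=\{(j,l):j<l,\ \pi(\Psi_{jl}\neq0)>0\}.$$
It corresponds to the support of the common factors $\theta_{jl}$ of Moysidis and Li (2021).

Our main result concerns the case most favorable to joint estimation, in which all subpopulations have the same graph and every edge is strong in each of them.

**Theorem 1.** *Let $n\ge1$, $p\ge3$, $\rho\in(0,1)$, $\beta>1$ and $\epsilon\in(0,1/4]$. Let $\mathscr G$ be a family of at least two connected graphs on $\mathcal V$, for example all of them. There are populations $\pi_G$, $G\in\mathscr G$, with the following properties.*

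1. *The law $Q_n(\pi_G)$ is the same for all $G\in\mathscr G$.*
2. *Under $\pi_G$, almost every subpopulation has graph exactly $G$, has $\rho_{jl}\ge\rho$ on every edge, and has $\lambda_{jm}\asymp m^{-\beta}$ at every node.*
3. *For some $\kappa>0$ depending only on $p$ and $\rho$, we have $\pi_G(R\succeq\kappa I)\ge1-\epsilon$. If the graphs in $\mathscr G$ have a common spanning tree, this probability is one.*

The constants in $\lambda_{jm}\asymp m^{-\beta}$ may depend on the subpopulation. The theorem implies that every estimator is correct with probability at most $1/|\mathscr G|$ under some $\pi_G$, even if $K=\infty$.

The proof starts from the fact that a direct interaction can be approximated by one that travels along a path, through components of small variance at the intermediate nodes. A polynomial identity makes this replacement exact in law, at the cost of adding further small components. These may contain unwanted edges, which are replaced in turn. In the limit no unwanted edge remains.

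The next theorem describes what can still be identified.

**Theorem 2.** *Let $n\ge2$.*

1. *Two graphs on $\mathcal V$ are the joint graphs of two populations with the same $Q_n$ if and only if they have the same partition into connected components.*
2. *Suppose that two populations have the same $Q_n$, that both satisfy $R\succeq\kappa I$ almost surely for a constant $\kappa>0$, and that both joint graphs are spanning trees. Then the trees coincide.*

The second part shows that $\epsilon$ cannot in general be replaced by zero in Theorem 1.

## 3 Sample-Level Implementation

Suppose now that $M_j\le M<\infty$ in every subpopulation, and that $n\ge M+2$. So few subjects do not determine the eigenfunctions accurately. We therefore use $M$ subjects as a coordinate system and two more to measure dependence.

### 3.1 Coordinates within a subpopulation

Fix a subpopulation and a node $j$. Almost surely, the curves of the first $M$ subjects span a space of dimension $M_j$, the first $M_j$ of them form a basis of it, and it contains the curves of all other subjects. Let $y_j,y_j'\in\mathbb R^{M_j}$ be the coordinates of subjects $M+1$ and $M+2$ in this basis.

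For a bandwidth $\tau\in(0,1]$, put
$$w_j(\tau)=\tau^{-M_j}\exp\Big\{-\frac{\|y_j\|^2+\|y_j'\|^2}{2\tau}\Big\}.$$
For $S\subseteq\mathcal V\setminus\{j,l\}$, define
$$h_{jl|S}=\langle y_j,y_j'\rangle\,\langle y_l,y_l'\rangle\,w_j(1)\,w_l(1)\prod_{m\in S}w_m(\tau).\tag{3.1}$$
The product of inner products estimates a squared cross-covariance, as in the statistic of Lundborg, Shah and Peters (2022), so subpopulations cannot cancel each other. The weights approximately condition on $g_S=0$. Note that $|h_{jl|S}|\le\tau^{-M|S|}$.

### 3.2 Graph selection

Let $\bar h_{jl|S}$ be the average of (3.1) over the $K$ subpopulations. Given a degree bound $d$ and a number $\gamma>0$, set
$$\hat{\mathcal E}=\Big\{(j,l):j<l,\ \min_{|S|\le d}\ \max_{|S'|\le d}\ \bar h_{jl|S\cup S'}>\gamma/2\Big\},\tag{3.2}$$
where $S,S'\subseteq\mathcal V\setminus\{j,l\}$. This search over conditioning sets follows the approach of Bresler, Mossel and Sly (2013). For fixed $d$, its cost is polynomial in $p$.

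## 4 Asymptotics

We consider the class $\mathcal P$ of populations satisfying two conditions.

**Condition 1.** Almost surely, $M_j\le M$ for all $j$, and $R\succeq\kappa I$.

**Condition 2.** The joint graph has maximum degree at most $d$, and $\mathbb E_\pi\rho_{jl}^2\ge\rho^2$ for each $(j,l)\in\mathcal E(\pi)$.

The eigenvalues and eigenfunctions are unrestricted, and the dimensions $M_j$ may vary between subpopulations. An edge may be absent from some subpopulations. No irrepresentability condition is imposed.

**Theorem 3.** *Let $n\ge M+2$. There are $\tau,\gamma,C>0$, depending only on $(M,d,\kappa,\rho)$, such that for all $p\ge2$, $\delta\in(0,1)$ and $K\ge C\log(p/\delta)$, the estimator (3.2) satisfies*
$$\inf_{\pi\in\mathcal P}\ \mathbb P_\pi\{\hat{\mathcal E}=\mathcal E(\pi)\}\ge1-\delta .$$

With one subject fewer per subpopulation, no estimator has this property.

**Theorem 4.** *Let $n\le M+1$, $p\ge3$, $d\ge2$, $\kappa\le1/12$ and $\rho\le1/9$. For every $K$ and every estimator $\tilde{\mathcal E}$,*
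$$\inf_{\pi\in\mathcal P}\ \mathbb P_\pi\{\tilde{\mathcal E}=\mathcal E(\pi)\}\le2^{-\lfloor p/3\rfloor}.$$
*This remains true if every $M_j$ equals $M$ and all curves lie in one known $M$-dimensional space.*

The threshold $M+2$ depends on neither $p$ nor $d$. By comparison, least squares regression on $d$ neighbors within a subpopulation leaves no residuals until $n>dM$.

## 5 Discussion

Additional subpopulations can replace additional subjects, uniformly over the Karhunen–Loève expansions, exactly when each has at least two more subjects than principal components. For infinite-dimensional curves and fixed $n$, they reveal only the connected components. A consistency theorem in that regime therefore needs an assumption beyond a shared graph, strong edges and regularity of each subpopulation.

Three questions remain open. First, when $R\succeq\kappa I$ almost surely, graphs with a common spanning tree can be confused and distinct trees cannot, but we have not classified the other pairs. Second, the constants in Theorem 3 come from a compactness argument and may be very large. The theorem locates the threshold for fully observed curves, and we make no claim about the practical performance of (3.2). Third, the eigenfunctions in Theorem 1 vary between subpopulations, and it would be useful to know how much agreement among them restores identifiability.

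## Appendix A. Proving Theorem 1

A *cell* is a positive definite matrix $C$ each of whose coordinates $a=1,\dots,q$ is assigned to a node $v(a)$. We regard it as the covariance of a centered Gaussian vector $\xi$. It is a *$G$-cell* if $(C^{-1})_{ab}=0$ whenever $v(a)$ and $v(b)$ are distinct and not adjacent in $G$.

Let $R_C$ be the covariance of $\xi$ after the coordinates within each node have been orthonormalized. Define the size of the cell by
$$|C|=\operatorname{tr}C+\|R_C-I\|_F^2 .$$
For a tuple $T=(T_1,\dots,T_p)$ of symmetric $n\times n$ matrices, put
$$\Delta_C(T)=\det\big\{I+(C\otimes I_n)\operatorname{diag}(T_{v(1)},\dots,T_{v(q)})\big\}.$$
This is a polynomial in $(C,T)$, with $\Delta_C(0)=1$.

Suppose that all $T_j\succeq0$, and let $\boldsymbol\xi_a\in\mathbb R^n$ collect coordinate $a$ of $n$ independent copies of $\xi$. Then
$$\mathbb E\exp\Big(-\frac12\sum_a\boldsymbol\xi_a^\top T_{v(a)}\boldsymbol\xi_a\Big)=\Delta_C(T)^{-1/2},\qquad 0\le\log\Delta_C(T)\le|C|\max_j\operatorname{tr}T_j .\tag{A.1}$$

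**Lemma 1 (From cells to curves).** *Let $\mathcal N$ be a random sublist of a fixed countable list of cells, with $\sum_{C\in\mathcal N}|C|<\infty$ almost surely. One can associate with $\mathcal N$ a random subpopulation, with distribution $\pi$, such that:*

1. *Almost surely $\lambda_{jm}\asymp m^{-\beta}$, and in suitable orthonormal bases of the $\mathcal L_j$, the operator $R$ is the direct sum of an identity and two copies of each $R_C$, $C\in\mathcal N$.*
2. *The law $Q_n(\pi)$ is determined by the values of $\mathbb E\prod_{C\in\mathcal N}\Delta_C(T)^{-1}$ for $T_1,\dots,T_p\succeq0$.*

*Proof.* Take two Gaussian vectors with covariance $C$ for each $C\in\mathcal N$, all independent. Let $\xi=(\xi_a)$ enumerate their coordinates. Let $W_{am}$ and $\zeta_{jm}$ be independent standard normal variables, and let $(e_m)$ be an orthonormal basis of $L^2[0,1]$. Define
$$x_{jm}=\zeta_{jm}+\sum_{a:v(a)=j}W_{am}\xi_a,\qquad g_j=\sum_{m\ge1}m^{-\beta/2}x_{jm}e_m .$$
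The subpopulation is the conditional law of $g$ given $(\mathcal N,W)$. Its subjects have independent copies of $(\xi,\zeta)$.

Fix $\mathcal N$. The sequence $\xi$ is almost surely square summable. Given $\xi$, the series defining $x_{jm}$ therefore converges almost surely, and the strong law gives
$$\frac1N\sum_{m\le N}W_{am}x_{jm}\longrightarrow\xi_a\qquad\text{when }v(a)=j .$$
By Fubini's theorem, for almost every $W$ both limits hold almost surely in $(\xi,\zeta)$. They also hold in mean square, since the variables are jointly Gaussian given $W$. Hence $(x_{jm})_m$ has the same closed span as the $\zeta_{jm}$ together with the $\xi_a$ at node $j$. This gives the form of $R$.

Assumption 1 follows because each $R_C$ is positive definite and $\sum_{C\in\mathcal N}\|R_C-I\|_F^2<\infty$.

The variances $\sigma_m^2=\operatorname{Var}(x_{jm}\mid W)$ are i.i.d. in $m$ with finite mean. Thus $\sum_{m\le N}\sigma_m^2=O(N)$ almost surely. Summing over dyadic ranges gives $\sum_{m>N}m^{-\beta}\sigma_m^2=O(N^{1-\beta})$, so $g_j\in L^2[0,1]$. By the optimality of the Karhunen–Loève basis,
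$$N\lambda_{j,2N}\le\sum_{m>N}\lambda_{jm}\le\sum_{m>N}m^{-\beta}\sigma_m^2=O(N^{1-\beta}).$$
The independent terms $\zeta_{jm}$ give $\lambda_{jm}\ge m^{-\beta}$. This proves part 1.

For part 2, condition instead on $\mathcal N$ and on the $n$ copies of $\xi$, and put $S_j=\sum_{v(a)=j}\boldsymbol\xi_a\boldsymbol\xi_a^\top$. The vectors in $\mathbb R^n$ formed by the $n$ values of $x_{jm}$ are then independent over $(j,m)$, with laws $N(0,I+S_j)$. Hence the law of $(S_1,\dots,S_p)$ determines $Q_n(\pi)$. Since each cell is used twice, (A.1) gives the Laplace transform
$$\mathbb E\exp\Big(-\frac12\sum_j\operatorname{tr}T_jS_j\Big)=\mathbb E\prod_{C\in\mathcal N}\Delta_C(T)^{-1},$$
which determines that law. ∎

Next we extend an arbitrary cell to one that respects a given tree.

**Lemma 2 (Lifting).** *For each cell $C$ and spanning tree $H$ on $\mathcal V$, there are $H$-cells $C^H(s)$, $0<s\le1$, on a common set of coordinates, such that:*

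1. *$\Delta_{C^H(s)}\to\Delta_C$ coefficientwise as $s\to0$.*
2. *The spectrum of $R_{C^H(s)}$ does not depend on $s$, and $|C^H(s)|\le|C^H(1)|$.*
3. *On a fixed set of coordinates, the quantity $\omega(C)=|C|+\max_H|C^H(1)|$ tends to zero as $\operatorname{tr}C\to0$ and the ordinary correlation matrix of $C$ tends to $I$.*

*Proof.* Write the correlation matrix of $C$ as $I+E\in\mathbb R^{q\times q}$. Root $H$ at node 1, and let $d_a\le p$ be one plus the depth of $v(a)$. For $\theta\in(0,1)$ put $F_{ab}=\theta^{-d_a-d_b}E_{ab}$. We fix $\theta$ so that $I+F\succ0$, as follows.

- If $0<\|E\|_F<1$, take $\theta=\|E\|_F^{1/(2p+1)}$. Then $\|F\|_F\le\theta<1$.
- If $\|E\|_F\ge1$, take $\theta$ sufficiently close to one.
- If $E=0$, take instead $\theta=0$ and $F=0$.

Let $U_1\sim N(0,I+F)$. With independent standard Gaussian noise terms, define vectors $U_j\in\mathbb R^q$ and scalars $\xi_a$ by
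$$U_j=\theta U_{\mathrm{parent}(j)}+\sqrt{1-\theta^2}\,\varepsilon_j\quad(j\ne1),\qquad \xi_a=\theta\,(U_{v(a)})_a+\sqrt{1-\theta^2}\,\varepsilon'_a .$$
All coordinates have variance one, and $\operatorname{Cov}(\xi_a,\xi_b)=\theta^{d_a+d_b}F_{ab}=E_{ab}$ for $a\ne b$.

Assign $U_j$ to node $j$ and $\xi_a$ to node $v(a)$. The joint law is nondegenerate, and its density factorizes over the nodes and edges of $H$. Multiply each $\xi_a$ by $C_{aa}^{1/2}$ and each $U_j$ by $(s\operatorname{tr}C)^{1/2}$. The resulting covariance is an $H$-cell, which we call $C^H(s)$.

Part 1 holds because $C^H(s)\to C\oplus0$. Part 2 holds because $s$ only rescales coordinates. For part 3, note that $\operatorname{tr}C^H(1)=(1+pq)\operatorname{tr}C$. Moreover, when $\|E\|_F<1$, any two distinct coordinates of $C^H(1)$ have correlation at most $\theta$ in absolute value, and $\theta\to0$ as $E\to0$. ∎

The following lemma turns this approximation into an identity.

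**Lemma 3 (Exchange).** *Let $C$ be a cell, $H$ a spanning tree and $\eta\in(0,1)$. There are a lift $B_0=C^H(s)$, further $H$-cells $B_1,\dots,B_k$ with $\sum_{i=1}^k\omega(B_i)\le\eta$, and probability distributions $\nu^+$ on the list $(C,B_1,\dots,B_k)$ and $\nu^-$ on the list $(B_0,B_1,\dots,B_k)$, such that*
$$\nu^+(C)=\nu^-(B_0)\ge1-\eta,\qquad \sum_B\nu^+(B)\Delta_B=\sum_B\nu^-(B)\Delta_B .\tag{A.2}$$

*Proof.* Let $\mathcal M$ be the set of $H$-cells on the coordinates of $C^H(1)$. The polynomials $\Delta_B$, $B\in\mathcal M$, have bounded degree, so they span a space $\mathcal A$ of finite dimension $k$.

The inverses of the cells in $\mathcal M$ form an open subset of a linear space, and the coefficients of $\Delta_B$ are rational functions of $B^{-1}$. Consequently, a linear functional on $\mathcal A$ that annihilates $\Delta_B$ for all $B$ in a nonempty open subset of $\mathcal M$ is zero. Every such subset thus supplies a basis of $\mathcal A$.

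By Lemma 2, the set $\{B\in\mathcal M:\omega(B)\le\eta/k\}$ contains a neighborhood in $\mathcal M$ of a small multiple of $I$. Choose $B_1,\dots,B_k$ in this set so that the $\Delta_{B_i}$ form a basis.

The space $\mathcal A$ is closed, so it contains $\Delta_C$. Hence
$$\Delta_C-\Delta_{C^H(s)}=\sum_{i=1}^kc_i(s)\Delta_{B_i},\qquad c_i(s)\to0\text{ as }s\to0 .$$
Evaluation at $T=0$ gives $\sum_ic_i=0$. Splitting into positive and negative parts, we obtain
$$\Delta_C+\sum_ic_i^-\Delta_{B_i}=\Delta_{C^H(s)}+\sum_ic_i^+\Delta_{B_i}.$$
Choose $s$ with $\sum_ic_i^+\le\eta$, and divide by $1+\sum_ic_i^+=1+\sum_ic_i^-$. ∎

We call $B_1,\dots,B_k$ *reserve* cells. Deleting a cell $B$ from a list multiplies $\prod\Delta^{-1}$ by $\Delta_B$. By Lemma 1 and (A.2), the data therefore cannot reveal whether a deletion was drawn from $\nu^+$ or from $\nu^-$.

*Proof of Theorem 1.*

**Step 1: a common schedule.** Choose a spanning tree $H_G$ of each $G\in\mathscr G$, using the same tree for all $G$ if possible. Start with a list containing, for each pair $j<l$, the *initial* cell $\begin{pmatrix}1&\rho\\\rho&1\end{pmatrix}$ on nodes $j$ and $l$.

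A *task* is a pair $(C,G)$ in which $G\in\mathscr G$ and $C$ is an entry of the list that is not a $G$-cell. Put the tasks in a queue. It is nonempty because some $G\in\mathscr G$ is not complete.

At stage $r=1,2,\dots$, take the first task $(C_r,G_r)$. Apply Lemma 3 to $C_r$, $H_{G_r}$ and $\eta_r=\epsilon2^{-r}$, obtaining $B_{r0},\dots,B_{rk_r}$ and $\nu_r^\pm$. Append these cells to the list as new entries. Move the task just used to the end of the queue, and append all new tasks.

This schedule is deterministic. The queue is finite at each stage, so every task is used infinitely often.

**Step 2: the random lists.** Fix $G\in\mathscr G$, and let $\mathcal N_0$ consist of the initial cells. To form $\mathcal N_r$, add $B_{r0},\dots,B_{rk_r}$ to $\mathcal N_{r-1}$ and delete one entry. Draw that entry from $\nu_r^+$ if $G=G_r$ and $C_r\in\mathcal N_{r-1}$, and from $\nu_r^-$ otherwise.

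Fix $T_1,\dots,T_p\succeq0$. Write $\Pi_r=\prod_{C\in\mathcal N_r}\Delta_C(T)^{-1}$, and let $\varphi_r$ be the common value of the two sums in (A.2) at stage $r$. Whichever distribution is used,
$$\mathbb E(\Pi_r\mid\mathcal N_{r-1})=\Pi_{r-1}\,\varphi_r(T)\prod_{i=0}^{k_r}\Delta_{B_{ri}}(T)^{-1}.$$
By induction, $\mathbb E\Pi_r$ does not depend on $G$.

**Step 3: the limit.** Call a stage *exceptional* if a reserve cell is deleted. Stage $r$ is exceptional with probability at most $\eta_r$. Almost surely there are finitely many such stages, and with probability at least $1-\epsilon$ there are none. At any other stage, either $B_{r0}$ is deleted at once, or it replaces $C_r$.

Call an entry *primary* if it is initial, a reserve cell, or the cell $B_{r0}$ of an exceptional stage. Almost surely, the sum of $\omega$ over the primary entries is finite.

Every other entry of $\bigcup_r\mathcal N_r$ is a lift that replaced some $C_r$. Such a lift is a $G$-cell, and a $G$-cell that has entered some $\mathcal N_r$ is never deleted. The replaced entry $C_r$ must therefore be primary, and it is replaced only once. By Lemma 2,
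$$\sum_{C\in\bigcup_r\mathcal N_r}|C|\le\sum_{C\text{ primary}}\omega(C)<\infty\quad\text{almost surely}.\tag{A.3}$$

Let $\mathcal N$ consist of the entries that are never deleted, and let $\pi_G$ be its population from Lemma 1. The membership of each entry in $\mathcal N_r$ is eventually constant. By (A.1) and (A.3), $\Pi_r\to\prod_{C\in\mathcal N}\Delta_C(T)^{-1}$ almost surely. Since $0\le\Pi_r\le1$, the expectation of the limit does not depend on $G$. Lemma 1 now gives part 1.

**Step 4: the graph and the spectrum.** If an entry $C$ is not a $G$-cell, the task $(C,G)$ recurs after the last exceptional stage. At that point $C$ is deleted, if it is still present. Thus $\mathcal N$ contains only $G$-cells.

The initial cell on each edge of $G$ is never deleted, and its partial correlation is $\rho$. Since $\Psi$ is the direct sum of an identity and copies of the $R_C^{-1}$, part 2 follows from Lemma 1.

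Let $\kappa$ be the minimum of $1/2$ and the smallest eigenvalues of $R_C$, as $C$ ranges over the initial cells and their lifts along all spanning trees. By Lemma 2, $\kappa$ is positive and depends only on $p$ and $\rho$. A reserve cell or a lift of one has size at most $1/4$, so it satisfies $R_C\succeq I/2$. When no stage is exceptional, all entries of $\mathcal N$ are of these kinds, and $R\succeq\kappa I$.

Finally, suppose that all the $H_G$ coincide. Every new entry is then a $G$-cell for all $G\in\mathscr G$, so only initial cells appear in tasks. Every $B_{r0}$ is a lift of an initial cell, and $R\succeq\kappa I$ holds with probability one. ∎

## Appendix B. Proving Theorem 2

We first show that $Q_2(\pi)$ determines the numbers $r_{jl}=\operatorname{ess\,sup}_\pi\|R_{jl}\|$, $j\ne l$.

Fix $f,f'\in L^2[0,1]$, and let $V$ be the covariance matrix of $(\langle g_j,f\rangle,\langle g_l,f'\rangle)$ in a random subpopulation. The joint characteristic function of this pair for two subjects is
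$$\mathbb E_\pi\exp\big\{-\tfrac12\operatorname{tr}V(tt^\top+t't'^\top)\big\},\qquad t,t'\in\mathbb R^2 .$$
This is the Laplace transform of $V$ on all positive semidefinite $2\times2$ matrices, so it determines the law of $V$.

The norm $\|R_{jl}\|$ is the supremum of the absolute correlation over $f,f'$ in a countable dense set, where the correlation is taken to be zero if a variance vanishes. A countable supremum commutes with the essential supremum. Hence $r_{jl}$ is determined.

*Part 1.* The operator $R$ is block diagonal with respect to a partition of $\mathcal V$ if and only if $\Psi$ is. The joint graph therefore has the same components as the graph $\{(j,l):r_{jl}>0\}$, and these are determined by $Q_2$.

Conversely, take two graphs with the same components. A component on which they differ has at least three nodes, and we apply Theorem 1 to it. On a component where they agree, we use one fixed Gaussian law with the required graph. Combining the components independently gives two populations with the same $Q_n$.

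*Part 2.* Suppose that the joint graph is a spanning tree and $R\succeq\kappa I$. Then $\|R_{jl}\|\le1-\kappa$ for $j\ne l$.

If $m$ separates $j$ from $l$, the conditional covariance formula of Section 2.1, with $U=\mathcal V\setminus\{m\}$, gives $R_{jl}=R_{jm}R_{ml}$. Thus $R_{jl}$ is the product of the blocks along the path from $j$ to $l$.

Each tree edge $e$ has $r_e>0$, since otherwise $R$ would be block diagonal across the cut at $e$. For nonadjacent $j,l$ and each edge $e$ on their path,
$$r_{jl}\le(1-\kappa)r_e<r_e .$$
As in Chow and Liu (1968), the tree is the unique maximum spanning tree for the weights $r_{jl}$. It is therefore determined by $Q_2$. ∎

## Appendix C. Proving Theorem 3

Fix $j,l,S$, put $U=S\cup\{j,l\}$, and fix the dimensions $M_m$, $m\in U$. Let $\mathcal R$ be the compact set of symmetric matrices $R_U\succeq\kappa I$ whose diagonal blocks are identities of these dimensions.

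**Lemma 4 (Mean of the statistic).** *There is a continuous function $\mu:\mathcal R\times[0,1]\to[0,\infty)$ such that, for $\tau>0$, the mean of $h_{jl|S}$ in a subpopulation is $\mu(R_U,\tau)$. Moreover, $\mu(R_U,0)=0$ if and only if $(R_U^{-1})_{jl}=0$.*

*Proof.* Let the columns of $A_m$ be the standardized scores at node $m$ of the first $M_m$ subjects, and put $A=\operatorname{diag}(A_m:m\in U)$. Almost surely $A$ is invertible. The coordinates $y_m$ are obtained by applying $A_m^{-1}$ to the standardized scores of subject $M+1$, and likewise for $y_m'$. Given $A$, the vectors $y_U$ and $y_U'$ are therefore independent centered Gaussians with precision $\Omega=A^\top R_U^{-1}A$.

Let $D=\sum_{m\in S}M_m$ and $E=\{j,l\}$. Let $J$ be the diagonal matrix with entries $1$ on $E$ and $1/\tau$ on $S$. Then
$$h_{jl|S}=\langle\Phi(y_U),\Phi(y_U')\rangle_F,\qquad \Phi(y)=\tau^{-D/2}e^{-y^\top Jy/2}\,y_jy_l^\top .$$
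Gaussian integration and the block inversion formula give
$$\mathbb E(h_{jl|S}\mid A)=\frac{\tau^{-D}\det\Omega}{\det(\Omega+J)}\,\big\|[(\Omega+J)^{-1}]_{jl}\big\|_F^2=\frac{\det\Omega\ \|(F_\tau^{-1})_{jl}\|_F^2}{\det(I+\tau\Omega_{SS})\det F_\tau},$$
where
$$F_\tau=I+\Omega_{EE}-\tau\,\Omega_{ES}(I+\tau\Omega_{SS})^{-1}\Omega_{SE}\succeq I .$$
The last expression for the mean is continuous in $(\Omega,\tau)$, including at $\tau=0$, and is at most $M\det\Omega$. Define $\mu$ as its expectation over $A$.

Represent the scores of the first $M$ subjects as $R_U^{1/2}$ times standard Gaussian vectors. Uniformly on $\mathcal R$, $\det\Omega$ is bounded by a polynomial in these vectors. Dominated convergence shows that $\mu$ is continuous.

Finally, $F_0=I+\Omega_{EE}$. Its inverse is block diagonal exactly when $\Omega_{jl}=A_j^\top(R_U^{-1})_{jl}A_l$ vanishes. This proves the last assertion. ∎

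*Proof of Theorem 3.* Only finitely many patterns of dimensions occur with $|S|\le2d$. By Lemma 4 and compactness, there is $c>0$ such that
$$\mu(R_U,0)\ge c\quad\text{whenever}\quad\|(R_U^{-1})_{jl}\|\ge\rho/2 .$$
Put $\gamma=3c\rho^2/4$. By uniform continuity, choose $\tau\in(0,1]$ such that $|\mu(R_U,\tau)-\mu(R_U,0)|\le\gamma/4$ in all cases. These constants depend only on $(M,d,\kappa,\rho)$.

Hoeffding's inequality and a union bound show that, with probability at least
$$1-2p^{2d+2}\exp(-K\gamma^2\tau^{4dM}/32),$$
we have
$$|\bar h_{jl|S}-\mathbb E_\pi\mu(R_U,0)|<\gamma/2\quad\text{for all }j,l\text{ and }|S|\le2d.\tag{C.1}$$
This probability is at least $1-\delta$ when $K\ge C\log(p/\delta)$ for a suitable $C$. We show that (C.1) implies $\hat{\mathcal E}=\mathcal E(\pi)$.

Let $N(j)$ be the set of neighbors of $j$ in the joint graph. If $U\supseteq N(j)\cup\{j,l\}$, then $\Psi_{jU^c}=0$ almost surely. The formula $R_U^{-1}=\Psi_{UU}-\Psi_{UU^c}\Psi_{U^cU^c}^{-1}\Psi_{U^cU}$ then gives
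$$(R_U^{-1})_{jl}=\Psi_{jl}.\tag{C.2}$$

If $(j,l)$ is not an edge, take $S=N(j)$ in (3.2). For every $S'$, (C.2) and Lemma 4 give $\mu(R_U,0)=0$, where $U=S\cup S'\cup\{j,l\}$. Hence $\bar h_{jl|S\cup S'}<\gamma/2$, and the pair is excluded.

If $(j,l)$ is an edge, take $S'=N(j)\setminus\{l\}$, whatever $S$ is. Since $\Psi_{jj}$ and $\Psi_{ll}$ are at least $I$, we have $\|\Psi_{jl}\|\ge\rho_{jl}$. Condition 2 and $\rho_{jl}\le1$ imply $\pi(\rho_{jl}\ge\rho/2)\ge3\rho^2/4$. By (C.2), $\mathbb E_\pi\mu(R_U,0)\ge\gamma$. Hence $\bar h_{jl|S\cup S'}>\gamma/2$, and the pair is included. ∎

## Appendix D. Proving Theorem 4

An estimator can discard subjects, so it suffices to treat $n=M+1$. We use two classical facts.

*Bartlett decomposition* (Muirhead, 1982). A standard Gaussian $(M+1)\times M$ matrix can be written as $Z=O\binom{T}{0}$, where $O$ is orthogonal and independent of the $M\times M$ upper triangular matrix $T$. The entries of $T$ are independent, with $T_{ii}\sim\chi_{M+2-i}$ and $T_{im}\sim N(0,1)$ for $m>i$.

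*Amenability* (Bondar and Milnes, 1981). The group of upper triangular matrices with positive diagonal is solvable, hence amenable. It therefore carries probability measures $\alpha_L$ such that $\|t\alpha_L-\alpha_L\|_{TV}\to0$ for every $t$ in the group, where $t\alpha_L$ is the left translate. We use these as in the Hunt–Stein argument.

**Lemma 5 (Bounded regression coefficients).** *There is a random $M\times2$ matrix $B$, independent of $T$, such that $\|B\|\le1$, the last row of $B$ is uniform on the unit circle, and $TB$ has independent standard normal entries.*

*Proof.* Let $v_i$ consist of the first two coordinates of a uniform point on the unit sphere of $\mathbb R^{M+2-i}$, independently for $i=1,\dots,M$. Then $T_{ii}v_i\sim N(0,I_2)$. Define the rows $b_i^\top$ of $B$, for $i=M,\dots,1$, by
$$P_i=\sum_{m>i}b_mb_m^\top,\qquad b_i=(I-P_i)^{1/2}v_i .$$
Since $\|v_i\|\le1$, induction gives $P_i\preceq I$ for all $i$. In particular $B^\top B=P_0\preceq I$. Also $b_M=v_M$ is uniform on the circle.

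Row $i$ of $TB$ is the transpose of $T_{ii}b_i+\sum_{m>i}T_{im}b_m$. Condition on $v_m$ and on row $m$ of $T$ for all $m>i$. The two terms are then independent, with laws $N(0,I-P_i)$ and $N(0,P_i)$. Thus row $i$ is standard Gaussian given the rows below it. ∎

Let $\vartheta$ be uniform on $[0,2\pi]$, and define
$$\Lambda_0=\Big(1+\frac{\cos\vartheta}2\Big)I_2,\qquad \Lambda_1=I_2+\frac12\begin{pmatrix}\cos\vartheta&\sin\vartheta\\\sin\vartheta&-\cos\vartheta\end{pmatrix}.$$

**Lemma 6 (One residual).** *The mixtures $\mathbb E\,N(0,\Lambda_0)$ and $\mathbb E\,N(0,\Lambda_1)$ are equal.*

*Proof.* If $t\in\mathbb R^2$ has polar angle $a$, then $t^\top\Lambda_1t=\|t\|^2\{1+\tfrac12\cos(\vartheta-2a)\}$. This has the same law as $t^\top\Lambda_0t$, so the characteristic functions agree. ∎

*Proof of Theorem 4.*

**Step 1: two populations on three nodes.** Let $\Lambda$ be either $\Lambda_0$ or $\Lambda_1$, and put $\Gamma=2I-\Lambda$. The eigenvalues of $\Lambda$ and $\Gamma$ lie in $[1/2,3/2]$. A subpopulation is specified by independent draws of $\Lambda$, of $B$ from Lemma 5, and of $A\sim\alpha_L$.

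For each subject, draw $z\sim N(0,I_M)$ and $\varepsilon\sim N(0,I_2)$ independently, and set
$$x=\Gamma^{1/2}B^\top z+\Lambda^{1/2}\varepsilon .$$
Fix an orthonormal system $e_1,\dots,e_M$ in $L^2[0,1]$. In this system, the curve at node 3 has coefficients $A^\top z$. The curve at node $j\in\{1,2\}$ has first coefficient $x_j$, and its other coefficients are independent standard normal variables.

**Step 2: the conditions.** Neither $A$ nor the independent coefficients affect the edge strengths or the lower bound on $R$, so we work with $(x,z)$. Its precision matrix $\Omega$ has quadratic form
$$\|z\|^2+\|\Lambda^{-1/2}(x-\Gamma^{1/2}B^\top z)\|^2\le6(\|x\|^2+\|z\|^2).$$
The diagonal blocks of its covariance are at most $2I$. Hence $R\succeq I/12$.

For $j=1,2$ we have $\Omega_{jj}\le2$, $\Omega_{33}\preceq4I$ and $\Omega_{3j}=-Bu_j$, where $u_j$ is column $j$ of $\Gamma^{1/2}\Lambda^{-1}$. Here $\|u_j\|^2\ge2/9$. Using the last row of $B$,
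$$\mathbb E\rho_{j3}^2\ge\tfrac18\,\mathbb E\|Bu_j\|^2\ge\tfrac1{16}\,\mathbb E\|u_j\|^2\ge\tfrac1{72}>\rho^2 .$$

Under $\Lambda_0$ the edge $(1,2)$ is absent. Under $\Lambda_1$,
$$\mathbb E\rho_{12}^2=\mathbb E\,\frac{\sin^2\vartheta}{4-\cos^2\vartheta}\ge\frac18 .$$
Both populations satisfy Conditions 1 and 2. Their joint graphs are a path and a triangle.

**Step 3: the data.** Apart from the independent coefficients, one subpopulation yields the matrices $ZA$ and
$$X=ZB\Gamma^{1/2}+N\Lambda^{1/2},$$
where $Z$ and $N$ are standard Gaussian with $M+1$ rows. By the Bartlett decomposition,
$$O^\top X=\binom{TB\Gamma^{1/2}}{0}+O^\top N\Lambda^{1/2},\qquad ZA=O\binom{TA}{0}.$$
The matrix $O^\top N$ is standard Gaussian and independent of $(O,T,B,\Lambda)$.

By Lemma 5, the rows of $O^\top X$ are independent given $(O,\Lambda)$. The first $M$ have law $N(0,\Gamma+\Lambda)=N(0,2I)$, and the last has law $N(0,\Lambda)$. By Lemma 6, the law of $(X,O)$ is the same for the two populations. So is the law of $(X,O,A)$, because $A$ is independent of $(X,O,T)$.

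The data are a function of $(X,O,TA)$. The total variation distance between the laws of $(X,O,TA)$ and $(X,O,A)$ is at most
$$\delta_L=\mathbb E\|T\alpha_L-\alpha_L\|_{TV},$$
which tends to zero by bounded convergence. Thus the two laws $Q_n$ lie within $\delta_L$ of one common law.

**Step 4: many triples.** Form $r=\lfloor p/3\rfloor$ disjoint triples of nodes, and leave the other nodes isolated. Use either population on each triple, with independent draws across triples. This gives $2^r$ members of $\mathcal P$ with distinct joint graphs.

For $K$ subpopulations, all $2^r$ laws of the data lie within $Kr\delta_L$ of one common law. Under that law, the estimator returns some one of these graphs with probability at most $2^{-r}$. Its success probability under the corresponding population is at most $2^{-r}+Kr\delta_L$. Letting $L\to\infty$ completes the proof. ∎
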